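\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,pifont,booktabs,natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\fim}{\mathcal{I}}
\newcommand{\est}{\hat{\mathcal{I}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}

\title{On Estimating the Fisher Information Matrix\\
with Optimal Variance for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
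The Fisher information matrix (FIM) of a deep network is usually estimated by averaging
$N$ random gradient outer products, which gives a variance of order $1/N$. We ask how
small the variance of an unbiased estimator of the full matrix can be. We construct an
unbiased, positive semidefinite estimator from $N$ backward and $K\ge4N+32$ forward passes
of automatic differentiation. On every network, its variance is at most
$1+O(\sqrt{N/K})$ times that of the best unbiased rank-$N$ approximation designed with
full knowledge of the FIM. For eigenvalues $a^{-\gamma}$ with $\gamma>1$, the rate improves
from $N^{-1}$ to $N^{1-2\gamma}$. Two lower bounds, valid for adaptive estimators of any
rank, show that this is sharp. The leading term is optimal for every spectrum as the
number of parameters grows, and the correction $\sqrt{N/K}$ has the optimal order for $K$
up to order $N^3$.
\end{abstract}

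\section{Introduction}\label{sec:intro}

The Fisher information describes how strongly a statistical model reacts to a small change
of its parameters. In deep learning it supplies the metric of natural gradient descent
\citep{amari} and a measure of the importance of each weight. For a model
$p(y\mid x,\theta)$ with $\theta\in\R^d$ and log-likelihood $\ell$, the Fisher information
matrix (FIM) is
\[
\fim=\fim(\theta)=\E\left(\frac{\partial\ell}{\partial\theta}
\frac{\partial\ell}{\partial\theta^\T}\right).
\]
With $N$ independent samples from the model, two classical unbiased estimators are
\[
\est_1=\frac1N\sum_{i=1}^N\frac{\partial\ell_i}{\partial\theta}
\frac{\partial\ell_i}{\partial\theta^\T}
\qquad\text{and}\qquad
\est_2=-\frac1N\sum_{i=1}^N\frac{\partial^2\ell_i}{\partial\theta\,\partial\theta^\T}.
\]
\citet[Theorems 4 and 6]{varfim} computed their covariance tensors for networks with
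exponential family output. They deduced bounds such as (their Theorem 7)
\begin{equation}\label{eq:old}
\|\cov(\est_1)\|_F\le\frac1N\,\|J\|_F^4\,
\|\mathcal K-\fim(h_L)\otimes\fim(h_L)\|_F .
\end{equation}
Here $J$ is the Jacobian of the network output $h_L$, and $\fim(h_L)$ and $\mathcal K$ are
the second and fourth central moments of the sufficient statistic. \citet{vardiag} refined
the analysis for diagonal entries. \citet{sun} removed the dependence on $\mathcal K$ by
using Hutchinson probes in place of sampled labels. Each of these works analyzes given
estimators, whose variance is proportional to $1/N$.

What is the least variance that a given amount of differentiation allows, and which
estimator attains it? We measure the quality of an estimator $\est$ by
\[
\V(\est)=\E\|\est-\fim\|_F^2 .
\]
For an unbiased estimator this is the sum of the element-wise variances, and we simply
call it the variance. It governs the convergence rate in \citet[Lemma 12]{varfim}. It is
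also the trace of the covariance tensor, and therefore an upper bound on
$\|\cov(\est)\|_F$.

Our answer is in terms of an explicit function $\Phi_N(\lambda)$ of the eigenvalues
$\lambda$ of $\fim$, recalled in Section~\ref{sec:model}. It is the least variance of an
unbiased rank-$N$ approximation of a \emph{known} matrix. It never exceeds the right-hand
side of \eqref{eq:old}, and can be exponentially smaller in $N$. Our contributions are as
follows.
\begin{itemize}
\item We give an unbiased, positive semidefinite (p.s.d.) estimator $\est_\star$ that uses
$N$ backward and $K\ge4N+32$ forward passes, knows nothing about the FIM in advance, and
satisfies $\V(\est_\star)\le(1+C\sqrt{N/K})\,\Phi_N(\lambda)$ on every network
(Section~\ref{sec:upper});
\item We prove for each spectrum $\lambda$ that no unbiased estimator, whatever its rank
and however adaptive, can guarantee less than $\Phi_N(\lambda)$ as $d\to\infty$. The bound
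is explicit for finite $d$ (Section~\ref{sec:back});
\item We prove that the factor $1+\Theta(\sqrt{N/K})$ is necessary for $N<K\le cN^3$, even
if bias is allowed, and that no finite factor is possible for $K<N$
(Section~\ref{sec:forw}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:con} concludes. All
proofs are in the appendix. Throughout, $C$ and $c$ are positive absolute constants that
may change from line to line.

\section{Networks, Passes, and a Benchmark}\label{sec:model}

This section fixes how an estimator may access the network and introduces the quantity
against which it is measured.

As in \citet{varfim}, we fix an input $x$ and let the output $h_L\in\R^n$ of the network be
the natural parameter of an exponential family,
$p(y\mid x,\theta)=\exp(t(y)^\T h_L-F(h_L))$ with respect to a base measure. We only need
$\theta\mapsto h_L$ to be differentiable at the current $\theta$, with Jacobian
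$J\in\R^{n\times d}$. Write $\fim(h_L)=\cov(t(y))=B^\T B$. Then
\begin{equation}\label{eq:gram}
\fim=A^\T A,\qquad A=BJ\in\R^{n\times d}.
\end{equation}
The matrix $B$ is diagonal for independent Bernoulli, normal or Poisson units. For a
softmax with class probabilities $\eta$, one can take
$B=\diag(\sqrt\eta)(I-\mathbf 1\eta^\T)$. A diagonal block of the FIM has the form
\eqref{eq:gram} with a subset of the columns. So does the FIM of a batch, with the
rescaled matrices of the inputs stacked on top of each other. Our results cover these
cases too.

A \emph{backward pass} computes $A^\T u$ for a chosen $u\in\R^n$, by back-propagation. A
\emph{forward pass} computes $Av$ for a chosen $v\in\R^d$, by forward-mode
differentiation. Each costs a constant number of network evaluations. We count them
separately because a backward pass returns a vector as large as the network, while a
forward pass returns $n$ numbers. An \emph{estimator} is any measurable randomized
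algorithm that accesses $A$ through adaptively chosen passes and outputs a $d\times d$
matrix.

Thus $\est_1$ uses $N$ backward passes. A single sample of $\est_2$ is a whole Hessian,
which takes $d$ Hessian--vector products, whereas $\min(n,d)$ passes already give $\fim$
exactly. Estimators that use fewer Hessian--vector products are covered in
Section~\ref{sec:net}.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $AA^\T$. The positive ones,
$r$ in number, are the positive eigenvalues of $\fim$. Put $T_j=\sum_{a>j}\lambda_a$. For a
nonnegative vector $\mu\in\R^n$ and a real $\nu>0$, define
\begin{equation}\label{eq:phi}
\Phi_\nu(\mu)=\min\Big\{\sum_{a:\,\mu_a>0}\mu_a^2\Big(\frac1{p_a}-1\Big)\;:\;
p\in[0,1]^n,\ \sum_ap_a\le\nu\Big\}.
\end{equation}
Zero entries of $\mu$ do not affect the value. If $\mu$ has at most $\nu$ positive entries,
then $\Phi_\nu(\mu)=0$, and we take the minimizer $p_a=\mathbf 1\{\mu_a>0\}$. Otherwise
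there is a unique \emph{threshold} $\tau>0$ with $\sum_a\min(1,\mu_a/\tau)=\nu$. The choice
$p_a=\min(1,\mu_a/\tau)$ minimizes each $\mu_a^2/p_a+\tau^2p_a$, hence solves
\eqref{eq:phi}, and
\begin{equation}\label{eq:closed}
\Phi_\nu(\mu)=\sum_{a=1}^n\mu_a(\tau-\mu_a)_+
=(n-\nu)\tau^2-\sum_{a=1}^n(\tau-\mu_a)_+^2 .
\end{equation}
For an integer $N$, $\Phi_N(\lambda)$ is the least variance of a random matrix with mean
$\fim$ and rank at most $N$ \citep{benzing,barnes}. The known constructions start from a
full spectral decomposition of $\fim$.

\begin{lemma}\label{lem:phi}
The function $\nu\mapsto\nu\Phi_\nu(\lambda)$ is non-increasing, and
$\Phi_1(\lambda)=(\tr\fim)^2-\|\fim\|_F^2$. For integers $0\le j<N$,
\[
\frac{T_{2N}^2}{2N}\le\Phi_N(\lambda)\le\frac{T_j^2}{N-j}.
\]
\end{lemma}

The benchmark is therefore controlled by the tail of the spectrum. Independent averaging,
in contrast, always pays for the large eigenvalues.

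\begin{proposition}\label{prop:iid}
If $\est$ is the average of $N$ independent copies of a matrix $gg^\T$ with mean $\fim$,
then $\V(\est)\ge\Phi_1(\lambda)/N\ge\Phi_N(\lambda)$. Moreover, $\V(\est_1)$ is at most
the right-hand side of \eqref{eq:old}.
\end{proposition}

\begin{remark}
The first statement applies to $\est_1$. It also applies to the estimator of \citet{sun},
where $g=A^\T\xi$ with $\xi$ Gaussian or Rademacher, and to every other probe distribution.
\end{remark}

\section{The Variance of a Sketched Estimator}\label{sec:upper}

We use the forward passes to decide how to spend the backward passes. Let
$k=\lfloor K/2\rfloor$, and let $\Omega,\Omega'\in\R^{d\times k}$ have independent standard
normal entries.
\begin{enumerate}
\item Compute $Y=A\Omega$ and an orthonormal eigenbasis $u_1,\dots,u_n$ of $YY^\T$, in
order of decreasing eigenvalue. Any basis of the null space will do.
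\item Compute $Y'=A\Omega'$ and $\hat\mu_a=\|Y'^\T u_a\|_2^2/k$. Let $p$ be the minimizer
in \eqref{eq:phi} for $\Phi_N(\hat\mu)$.
\item Draw a set $\mathcal S$ of at most $N$ indices such that $\Pr(a\in\mathcal S)=p_a$
and $\pi_{ab}:=\Pr(a,b\in\mathcal S)\le p_ap_b$ for $a\ne b$.
\item Compute $g_a=A^\T u_a$ for $a\in\mathcal S$, and output
\begin{equation}\label{eq:star}
\est_\star=\sum_{a\in\mathcal S}\frac{g_ag_a^\T}{p_a}.
\end{equation}
\end{enumerate}
Step 3 can be done in linear time by pivotal sampling \citep{deville}. If the basis is
stored through Householder reflections, the linear algebra in steps 1 and 2 takes
$O(nK^2+n\log n)$ operations, independently of $d$. Like $\est_1$, the output is p.s.d.\
and is stored as $N$ gradient vectors.

\subsection{Variance in Closed Form}

Define $g_a=A^\T u_a$ and $\mu_a=\|g_a\|_2^2$ for all $a$, sampled or not, and let
$\pi_{aa}=p_a$. The sums below run over the indices with $\mu_a>0$.

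\begin{theorem}\label{thm:closed}
For $K\ge2$ the estimator $\est_\star$ is unbiased, and
\[
\big[\cov(\est_\star)\big]^{iji'j'}
=\E\sum_{a,b}\Big(\frac{\pi_{ab}}{p_ap_b}-1\Big)g_a^ig_a^jg_b^{i'}g_b^{j'},
\qquad
\V(\est_\star)\le\E\sum_a\mu_a^2\Big(\frac1{p_a}-1\Big),
\]
where the expectations are over the sketches.
\end{theorem}

\subsection{Variance Bounds}

Two errors separate Theorem~\ref{thm:closed} from the benchmark: \ding{192} the $u_a$ are
not eigenvectors of $AA^\T$; and \ding{193} the probabilities are tuned to $\hat\mu$
instead of $\mu$. Since $\Phi_N(\lambda)$ can be arbitrarily small compared with
$\|\fim\|_F^2$, both errors have to be bounded relative to $\Phi_N(\lambda)$ itself. Our
main result does this.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all integers $N\ge1$ and $K\ge4N+32$ and
for every network,
\[
\|\cov(\est_\star)\|_F\le\V(\est_\star)\le
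\Big(1+C\sqrt{N/K}\Big)\,\Phi_N(\lambda).
\]
\end{theorem}

\begin{remark}
The bound involves neither the dimensions $n$ and $d$, nor the fourth moments
$\mathcal K$, nor the Hessian of the network. No spectral gap is assumed. If $r\le N$, the
estimator is almost surely exact.
\end{remark}

\begin{remark}
By Proposition~\ref{prop:iid}, up to the factor $1+C\sqrt{N/K}$ the bound is never worse
than \eqref{eq:old}. In the same sense, it is never worse than the true variance of
$\est_1$ or of any Hutchinson estimator with $N$ independent probes.
\end{remark}

\subsection{Convergence Rate}

Take $K=4N+32$, so that the total number of passes is $O(N)$.

\begin{corollary}\label{cor:rate}
For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
\[
\|\est_\star-\fim\|_F\le\frac{C}{\sqrt{\varepsilon N}}\sum_{a>N/2}\lambda_a .
\]
\end{corollary}

Table~\ref{tab:rates} evaluates Lemma~\ref{lem:phi} on three kinds of spectra. There is no
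gain in rate on a flat spectrum with $r\gg N$. The gain is largest when a few eigenvalues
dominate, as has been found for the FIM of deep networks \citep{karakida}.

\begin{table}[ht]
\centering
\caption{Variance with $O(N)$ passes. The constants may depend on $\gamma$.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Positive eigenvalues & Independent averages & $\est_\star$\\
\midrule
$\lambda_a=a^{-\gamma}$, $\gamma>1$, $r\ge4N$ & $\Omega(N^{-1})$ & $\Theta(N^{1-2\gamma})$\\
$\lambda_a=e^{-\gamma a}$, $\gamma>0$, $r\ge2$ & $\Omega(N^{-1})$ & $O(e^{-2\gamma N})$\\
arbitrary, $2\le r\le N$ & $\ge2\lambda_1\lambda_2/N$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Element-wise Variance}

Theorem~\ref{thm:main} concerns the sum of the element-wise variances. \citet{sun} gives a
guarantee of another kind: with $N$ probes, each diagonal entry has variance at most
$2\fim_{ii}^2/N$. One can have both at the price of a constant factor, by deflation in the
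style of \citet{hutchpp}. With the basis of step 1, let $P=\sum_{a>2N}u_au_a^\T$, draw
independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I_n)$, and put
\[
\est_\circ=\sum_{a\le\min(2N,n)}g_ag_a^\T+\frac1N\sum_{i=1}^NA^\T P\xi_i\xi_i^\T PA .
\]

\begin{proposition}\label{prop:entry}
Let $K\ge4N+32$. The estimator $\est_\circ$ is unbiased and p.s.d., uses at most $3N$
backward passes, and satisfies $\V(\est_\circ)\le C\Phi_N(\lambda)$. For every symmetric
matrix $H$, $\var(\tr(H\est_\circ))\le\frac2N\tr(H\fim H\fim)$.
\end{proposition}

The last quantity is the exact variance obtained with $N$ Gaussian probes. For a diagonal
entry it equals $2\fim_{ii}^2/N$.

\section{Effect of the Number of Passes}\label{sec:lower}

The optimality of $\Phi_N$ among rank-$N$ matrices does not settle our question. An
estimator may output a matrix of full rank, and forward passes alone can produce an
unbiased estimate. In this section we prove lower bounds for all estimators.

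\subsection{Backward Passes}\label{sec:back}

No lower bound can hold at a single matrix $A_0$, since an estimator could have that matrix
built in. We therefore hide only the orientation of the parameter space. The estimator may
know $AA^\T$, and in particular the spectrum.

\begin{theorem}\label{thm:orbit}
Let $A_0\in\R^{n\times d}$ have rank $1\le r<d$, let $\lambda$ be the spectrum of
$A_0A_0^\T$, and put $\rho=r/d$. Consider an estimator that, on $A=A_0O$ for every
orthogonal matrix $O$, is unbiased and makes at most $N>0$ backward and $K\ge0$ forward
passes in expectation. Its variance, averaged over a Haar distributed $O$, is at least
\[
\Phi_\nu(\lambda),\qquad\text{where }\ \nu=\frac{N+5\rho K}{(1-\rho)^2}.
\]
\end{theorem}

\begin{remark}
In this bound a forward pass counts as $5r/d$ backward passes, which is small for
over-parametrized networks because $r\le n$. The budgets are only required in expectation,
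so debiasing by random truncation is covered.
\end{remark}

Let $\V^*_d(\lambda;N,K)$ be the infimum, over unbiased estimators with $N$ backward and
$K$ forward passes, of the worst variance on $n\times d$ matrices with spectrum $\lambda$.

\begin{corollary}\label{cor:opt}
(i) For every $\lambda$ and all $K\ge4N+32$,
\[
\Phi_N(\lambda)\le\liminf_{d\to\infty}\V_d^*(\lambda;N,K)
\le\limsup_{d\to\infty}\V_d^*(\lambda;N,K)\le\Big(1+C\sqrt{N/K}\Big)\Phi_N(\lambda).
\]
(ii) Let $d\ge2r$, and suppose an estimator as in Theorem~\ref{thm:orbit} makes at most
$Q\ge1$ passes in total, in expectation. Then $\est_\star$, run with at most $CQ$ passes,
has at every $A_0O$ a variance no larger than the average variance of that estimator.
\end{corollary}

\subsection{Forward Passes}\label{sec:forw}

It remains to ask whether fewer forward passes would bring the variance equally close to
$\Phi_N(\lambda)$. The next theorem does not assume unbiasedness.

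\begin{theorem}\label{thm:forward}
There is an absolute constant $c>0$ with the following property. Let $n>N$, and consider
any estimator that makes at most $N$ backward and $K$ forward passes.
\begin{enumerate}
\item[(i)] If $K<N\le d$, there is an $A$ with $\V(\est)>0=\Phi_N(\lambda)$.
\item[(ii)] If $N<K\le cN^3$ and $d\ge K^2$, there is an $A$ with
\[
\V(\est)\ge\Big(1+c\sqrt{N/K}\Big)\Phi_N(\lambda)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $1/N\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. By
Theorems~\ref{thm:main} and~\ref{thm:forward}, $\Theta(N/\varepsilon^2)$ forward passes are
necessary and sufficient to guarantee the variance $(1+\varepsilon)\Phi_N(\lambda)$, in all
dimensions, with $N$ backward passes. The estimator $\est_\star$ achieves this with one
parallel round of forward passes and one of backward passes. Further adaptivity can only
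improve the constant.
\end{remark}

\subsection{Realization by Feed-forward Networks}\label{sec:net}

The hard matrices above occur in the architecture of \citet{varfim}, and second derivatives
give no advantage on them.

\begin{proposition}\label{prop:net}
Fix $\epsilon>0$. To each $A\in\R^{n\times d}$ one can associate a $\tanh$ network with one
hidden layer of width $d$ and normal output, such that:
\begin{enumerate}
\item[(i)] $A^\T A$ is a diagonal block of its FIM, and the positive eigenvalues of the
whole FIM are the eigenvalues of $AA^\T+\epsilon I$;
\item[(ii)] a forward pass can be simulated by one product with $A$, a backward pass by one
product with $A^\T$, and a Hessian--vector product of the log-likelihood by one of each.
\end{enumerate}
\end{proposition}

\begin{remark}
Given $\lambda_1\ge\dots\ge\lambda_r>\epsilon$, take $n=r$ and
$A_0A_0^\T=\diag(\lambda_a-\epsilon)$. The whole FIM then has positive spectrum $\lambda$.
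Since $\Phi_\nu$ is monotone in each entry and homogeneous of degree two,
Theorem~\ref{thm:orbit} bounds the variance from below by
$(1-\epsilon/\lambda_r)^2\Phi_\nu(\lambda)$, where $\epsilon$ is arbitrarily small.
\end{remark}

\section{Related Work}\label{sec:related}

\citet{spall} compared the accuracy of $\est_1$ and $\est_2$ for scalar parameters. The
closest results for deep networks are those of \citet{varfim}, \citet{vardiag} and
\citet{sun}, discussed above. The lower bounds in \citet{vardiag} concern the variances of
$\est_1$ and $\est_2$, whereas ours concern all estimators.

The sampling problem \eqref{eq:phi} and its solution are known from particle filtering
\citep{fearnhead} and gradient compression \citep{atomo}. \citet{benzing} found the optimal
unbiased rank-$N$ approximation of an explicit matrix, \citet{barnes} simplified the
construction, and \citet{bakong} applied it within back-propagation.
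Theorem~\ref{thm:main} approaches the same value for a Gram matrix seen only through
passes. The proof of Theorem~\ref{thm:orbit} borrows from \citet{benzing} the idea of
shifting the target matrix, and replaces their rank constraint by a symmetry argument.

Estimating $A^\T A$ by sampling rows according to their squared norms is standard
\citep{drineas}. So is deflation, for traces, diagonals and norms
\citep{hutchpp,baston,xtrace,hutchsharp}. Combined with the range finder of \citet{hmt},
deflation readily gives a variance of order $T_{\lfloor cN\rfloor}^2/N$, and
Proposition~\ref{prop:entry} is in this spirit. That route loses constant factors in both
the budget and the variance. What is new here is the factor tending to one at the exact
budget $N$, its optimal rate, and the lower bound for each spectrum. Our analysis of step 1
is a moment version of the head--tail argument for projection-cost-preserving sketches
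\citep{cohen}.

Lower bounds for adaptive matrix--vector algorithms often use a random matrix whose
unexplored part keeps its distribution \citep{simchowitz,braverman,derezinski}, and we
follow this method. \citet{transposefree} show that low-rank approximation is hard when
only forward products are available.

\section{Conclusion}\label{sec:con}

We determined how accurately the FIM of an over-parametrized network can be estimated
without bias from a given number of passes. The two kinds of passes play different roles:
\ding{192} the number $N$ of backward passes sets the optimal variance $\Phi_N(\lambda)$;
and \ding{193} the number $K$ of forward passes sets the worst-case excess factor
$1+\Theta(\sqrt{N/K})$. One estimator attains both, and it converges faster than $1/N$ on
decaying spectra.

Our lower bounds do not apply to methods that read the weight matrices directly. We have
not optimized the constants, and the order of the excess factor for $K\gg N^3$ remains
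open.

\appendix
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$A$; $n$, $d$, $r$ & factor of $\fim=A^\T A$; its numbers of rows and columns, and its rank\\
$\lambda_a$, $T_j$ & eigenvalues of $AA^\T$ and their tail sums\\
$N$, $K$, $k$ & backward passes, forward passes, and $\lfloor K/2\rfloor$\\
$\V$, $\Phi_\nu$ & mean squared Frobenius error, and the benchmark \eqref{eq:phi}\\
$\mu_a$, $\hat\mu_a$ & $\|A^\T u_a\|_2^2$ and its estimate\\
$\|\cdot\|_\op$, $s_{\min}$ & largest and smallest singular value\\
$\|X\|_{L^q}$ & $(\E|X|^q)^{1/q}$ for a random variable $X$\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties of the Benchmark}

\subsection{Proof of Lemma~\ref{lem:phi}}

\begin{proof}
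Let $p$ be feasible for $\nu$ and let $t\ge1$. Then $p'_a=\min(1,tp_a)$ is feasible for
$t\nu$, and $1/p_a'-1\le(1/p_a-1)/t$. Hence $\Phi_{t\nu}\le\Phi_\nu/t$. For $\nu=1$ and
$\lambda\neq0$ the minimizer is $p_a=\lambda_a/T_0$, which gives $\Phi_1$.

For the upper bound we may assume $T_j>0$. Take $p_a=1$ for $a\le j$ and
$p_a=\min(1,(N-j)\lambda_a/T_j)$ for $a>j$. Each $a>j$ contributes at most
$\lambda_aT_j/(N-j)$.

For the lower bound we may assume $T_{2N}>0$. The optimal $p_a$ are non-increasing and sum
to $N$, so $p_a=\lambda_a/\tau\le1/2$ for $a\ge2N$. This also gives $T_{2N}/\tau\le N$. By
\eqref{eq:closed}, $\Phi_N(\lambda)\ge T_{2N}\tau/2\ge T_{2N}^2/(2N)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iid}}

\begin{proof}
We have
$N\V(\est)=\E\|g\|_2^4-\|\fim\|_F^2\ge(\tr\fim)^2-\|\fim\|_F^2$,
and Lemma~\ref{lem:phi} gives the first claim. Let
$\mathcal T=\mathcal K-\fim(h_L)\otimes\fim(h_L)$. The score is $J^\T(t(y)-\E t(y))$, so by
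Cauchy--Schwarz
\[
N\V(\est_1)=\sum_{a,b,a',b'}(JJ^\T)_{aa'}(JJ^\T)_{bb'}\mathcal T_{aba'b'}
\le\|JJ^\T\|_F^2\|\mathcal T\|_F\le\|J\|_F^4\|\mathcal T\|_F .\qedhere
\]
\end{proof}

\subsection{A Tangent Inequality}

Let $\mu\in\R^n$ be nonnegative with more than $N$ positive entries, and let $\tau$ be its
threshold for $\nu=N$. We call $m_a=1-p_a=(1-\mu_a/\tau)_+$ the \emph{weights} of $\mu$.
They lie in $[0,1]$ and sum to $n-N$. Consequently, for every nonnegative $\mu'\in\R^n$,
\begin{equation}\label{eq:tail}
\sum_am_a\mu'_a\ \ge\ \text{the sum of the $n-N$ smallest entries of }\mu'.
\end{equation}
The next lemma reduces relative bounds on $\Phi_N$ to relative bounds on a linear function.

\begin{lemma}\label{lem:tangent}
If $m$ are the weights of $\mu$, then for every nonnegative $\mu'\in\R^n$,
\[
\Phi_N(\mu')\le\Phi_N(\mu)\left(\frac{\sum_am_a\mu_a'}{\sum_am_a\mu_a}\right)^2 .
\]
\end{lemma}

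\begin{proof}
Let $w=\sum_am_a(1-m_a)$. Then $\sum_am_a\mu_a=\tau w$, which is positive by
\eqref{eq:tail}, and $\Phi_N(\mu)=\tau^2w$. So the right-hand side equals
$(\sum_am_a\mu'_a)^2/w$. We may assume that $\mu'$ has more than $N$ positive entries. Let
$t$ be its threshold. In \eqref{eq:closed}, use the inequality $x_+^2\ge2xy-y^2$, valid for
$y\ge0$, with $x=t-\mu_a'$ and $y=tm_a$:
\[
\Phi_N(\mu')\le\sum_a\big[m_at^2-2tm_a(t-\mu'_a)+t^2m_a^2\big]
=2t\sum_am_a\mu_a'-t^2w\le\frac1w\Big(\sum_am_a\mu_a'\Big)^2.\qedhere
\]
\end{proof}

We also use Ky Fan's principle in the following form. If a symmetric matrix $S'$ has
eigenvalues $\lambda_1'\ge\dots\ge\lambda'_n$, if $0\le m_1\le\dots\le m_n$, and if $(e_a)$
is any orthonormal basis, then
\begin{equation}\label{eq:fan}
\sum_am_a\lambda_a'\le\sum_am_a\,e_a^\T S'e_a .
\end{equation}

\section{Variance of the Sketched Estimator}

\subsection{Proof of Theorem~\ref{thm:closed}}

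\begin{proof}
We first recall why step 3 is possible. The sum of the $p_a$ is an integer, at most $N$.
While two coordinates are fractional, move them by opposite amounts until one of them
reaches $0$ or $1$, choosing the direction at random so that the mean displacement is zero.
The sum is preserved, each coordinate is a martingale, and each product of two distinct
coordinates is a supermartingale. The final vector is the indicator of a suitable
$\mathcal S$.

Almost surely, $\hat\mu_a>0$ exactly when $\mu_a>0$, and then $p_a>0$. Given the sketches,
the mean of \eqref{eq:star} is therefore $\sum_ag_ag_a^\T=A^\T A$. The variables
$\mathbf 1\{a\in\mathcal S\}/p_a$ have conditional covariances $\pi_{ab}/(p_ap_b)-1$, which
gives the first formula. Its trace is
$\E\sum_{a,b}(\pi_{ab}/(p_ap_b)-1)\langle g_a,g_b\rangle^2$, in which the terms with
$a\ne b$ are nonpositive.
\end{proof}

\subsection{Gaussian Estimates}

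Let $G$ be a $j\times k$ standard Gaussian matrix with $j\le k$. We use three published
facts.
\begin{itemize}
\item $\E s_{\min}(G)\ge\sqrt k-\sqrt j$, and with probability at least $1-2e^{-t^2/2}$ all
singular values are within $\sqrt j+t$ of $\sqrt k$ \citep[Theorem II.13]{davidson}.
\item For $j\ge2$, $q=k-j+1$ and $t>0$,
$\Pr(1/s_{\min}(G)\ge t)\le(e\sqrt k/(qt))^q$
(\citealp{dongarra}; see \citealp[Proposition A.3]{hmt}).
\item A polynomial $f$ of degree two in Gaussian variables satisfies
$\|f\|_{L^4}\le3\|f\|_{L^2}$ \citep[Chapter 5]{janson}.
\end{itemize}
Note also that $\|\chi^2_k\|_{L^4}=(k(k+2)(k+4)(k+6))^{1/4}\le k+3$.

\begin{lemma}\label{lem:gauss}
Let $k\ge2j+16$ and $\Psi=GG^\T/k$. Then
\[
\big\|\,\|\Psi-I\|_\op\big\|_{L^8}\le C\sqrt{j/k},\qquad
\big\|\,\|\Psi^{-1}\|_\op\big\|_{L^8}\le C,\qquad
\big\|\,\|\Psi^{-1}-I\|_\op\big\|_{L^4}\le C\sqrt{j/k}.
\]
\end{lemma}

\begin{proof}
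By the first fact, $\|\Psi-I\|_\op\le2x+x^2$ with $x=(\sqrt j+t)/\sqrt k$, except with
probability $2e^{-t^2/2}$. Integration gives the first bound. For the second, append a row
if $j=1$, which can only decrease $s_{\min}$. In all cases $q\ge\max(17,k/2)$, so
$\Pr(\sqrt k/s_{\min}(G)\ge2et)\le t^{-17}$ for $t\ge1$. Hence $\sqrt k/s_{\min}(G)$ has a
bounded moment of order $16$. The third bound follows from
$\Psi^{-1}-I=\Psi^{-1}(I-\Psi)$ and H\"older's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The covariance tensor is a p.s.d.\ operator on matrices with trace $\V(\est_\star)$, which
gives the first inequality. We have $k\ge2N+16$. If $r\le N$, then $Y$ and $A$ almost surely
have the same range. In that case exactly $r$ of the $\mu_a$ are positive, all of them are
selected, and $\est_\star=\fim$. From now on let $r>N$. The next two lemmas treat the two
sketches.

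\begin{lemma}\label{lem:basis}
Let $m$ be the weights of $\lambda$ and let $\alpha=\sum_am_a\lambda_a$. Then
\[
\Big\|\sum_am_a\mu_a\Big\|_{L^2}\le\big(1+C\sqrt{N/k}\big)\,\alpha .
\]
\end{lemma}

\begin{proof}
Let $S=AA^\T=\sum_a\lambda_ae_ae_a^\T$, $M=\sum_am_ae_ae_a^\T$ and
$\hat M=\sum_am_au_au_a^\T$. The quantity to bound is $\tr(\hat MS)$. We have
$0\preceq\hat M\preceq I$ and $\|I-\hat M\|_F^2\le\sum_a(1-m_a)=N$. By \eqref{eq:tail}, and
by \eqref{eq:fan} applied to $YY^\T$,
\begin{equation}\label{eq:two}
T_N\le\alpha,\qquad\|\hat M^{1/2}Y\|_F\le\|M^{1/2}Y\|_F .
\end{equation}

Write $Y=\sum_{a\le r}\sqrt{\lambda_a}\,e_a\gamma_a^\T$ with independent
$\gamma_a\sim\mathcal N(0,I_k)$. Split $Y=Y_1+Y_2$ and $S=S_1+S_2$ into the terms with
$a\le N$ and those with $a>N$. Let $\Gamma$ have rows $\gamma_1^\T,\dots,\gamma_N^\T$, and
let $Q$ be the projector onto its row space. Then $Q$ has rank $N$, it is independent of
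$Y_2$, and $Y_1Q=Y_1$. Put
\[
\tilde Y=Y-Y_2Q,\qquad\Delta=Y_2(I-Q)Y_2^\T-(k-N)S_2,\qquad
\sigma=\min\{s_{\min}(\Gamma)^2,\,k-N\}.
\]
The cross terms in $\tilde Y\tilde Y^\T$ vanish, so
$\tilde Y\tilde Y^\T=Y_1Y_1^\T+(k-N)S_2+\Delta\succeq\sigma S+\Delta$. Take the trace
against $\hat M$, and use the triangle inequality and \eqref{eq:two}:
\begin{align}
\sigma\tr(\hat MS)&\le\|\hat M^{1/2}\tilde Y\|_F^2+|\tr(\hat M\Delta)|\nonumber\\
&\le\big(\|M^{1/2}Y\|_F+\|Y_2Q\|_F\big)^2+|\tr\Delta|+\sqrt N\,\|\Delta\|_F .
\label{eq:key}
\end{align}

We bound the right-hand side in $L^4$. The variable
$\|M^{1/2}Y\|_F^2=\sum_am_a\lambda_a\|\gamma_a\|_2^2$ has $L^4$ norm at most $(k+3)\alpha$.
The variable $\|Y_2Q\|_F^2=\sum_{a>N}\lambda_a\|Q\gamma_a\|_2^2$ has $L^4$ norm at most
$(N+3)T_N$. The matrix $\Delta$ is distributed as a sum of $k-N$ independent copies of
$yy^\T-S_2$ with $y\sim\mathcal N(0,S_2)$. Hence
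\[
\E(\tr\Delta)^2=2(k-N)\|S_2\|_F^2\le2kT_N^2,\qquad
\E\|\Delta\|_F^2=(k-N)\big(T_N^2+\|S_2\|_F^2\big)\le2kT_N^2 .
\]
By the third Gaussian fact, $\|\tr\Delta\|_{L^4}\le3\sqrt{2k}\,T_N$ and
$\|\,\|\Delta\|_F\|_{L^4}^2\le\sum_{a,b}\|\Delta_{ab}\|_{L^4}^2\le18kT_N^2$. Since
$T_N\le\alpha$, the right-hand side of \eqref{eq:key} has $L^4$ norm at most
\[
\alpha\Big[\big(\sqrt{k+3}+\sqrt{N+3}\big)^2+3(1+\sqrt N)\sqrt{2k}\Big]
\le k\alpha\big(1+C\sqrt{N/k}\big).
\]
Finally, $k/\sigma\le1+\|(\Gamma\Gamma^\T/k)^{-1}-I\|_\op+2N/k$, so
$\|k/\sigma\|_{L^4}\le1+C\sqrt{N/k}$ by Lemma~\ref{lem:gauss}. H\"older's inequality
completes the proof.
\end{proof}

\begin{lemma}\label{lem:prob}
Conditionally on the basis $(u_a)$,
\[
\E\sum_a\mu_a^2\Big(\frac1{p_a}-1\Big)\le\big(1+C\sqrt{N/k}\big)\,\Phi_N(\mu).
\]
\end{lemma}

\begin{proof}
Since $\fim=\sum_ag_ag_a^\T$ has rank greater than $N$, more than $N$ of the $\mu_a$ are
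positive. Sums are over these indices. Each $\zeta_a=\hat\mu_a/\mu_a$ has the law
$\chi^2_k/k$; we do not need their joint law. Let $\hat\tau$ and $\hat m$ be the threshold
and the weights of $\hat\mu$. If $\hat m_a>0$, then $p_a=\mu_a\zeta_a/\hat\tau$. Therefore
\[
\sum_a\mu_a^2\Big(\frac1{p_a}-1\Big)=\hat\tau\sum_a\hat m_a\mu_a\zeta_a^{-1},\qquad
\Phi_N(\hat\mu)=\hat\tau\sum_a\hat m_a\mu_a\zeta_a .
\]
By Cauchy--Schwarz,
$(\sum_a\hat m_a\mu_a)^2\le(\sum_a\hat m_a\mu_a\zeta_a)(\sum_a\hat m_a\mu_a\zeta_a^{-1})$.
It follows that
\begin{equation}\label{eq:plug}
\sum_a\mu_a^2\Big(\frac1{p_a}-1\Big)\le\Phi_N(\hat\mu)\,Z^2,\qquad
Z=\frac{\sum_a\hat m_a\mu_a\zeta_a^{-1}}{\sum_a\hat m_a\mu_a}.
\end{equation}
By Lemma~\ref{lem:tangent}, $\Phi_N(\hat\mu)/\Phi_N(\mu)$ is at most the square of a
deterministic convex combination of the $\zeta_a$. Hence
$\|\Phi_N(\hat\mu)\|_{L^2}\le(1+3/k)^2\Phi_N(\mu)$.

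Let $\mathcal L$ index the $N$ largest entries of $\mu$, and put
$T=\sum_{a\notin\mathcal L}\mu_a>0$. By \eqref{eq:tail}, the denominator of $Z$ is at least
$T$. Since $\hat m_a\le1$,
\[
Z\le1+\max_{a\in\mathcal L}|\zeta_a^{-1}-1|
+\sum_{a\notin\mathcal L}\frac{\mu_a}{T}\,|\zeta_a^{-1}-1| .
\]
Lemma~\ref{lem:gauss} with $j=1$ gives $\|\zeta_a^{-1}-1\|_{L^4}\le C/\sqrt k$, so
$\|Z\|_{L^4}\le1+C(N^{1/4}+1)/\sqrt k$. The expectation of \eqref{eq:plug} is at most
$\|\Phi_N(\hat\mu)\|_{L^2}\|Z\|_{L^4}^2$, and the claim follows.
\end{proof}

Applying Theorem~\ref{thm:closed} and Lemmas~\ref{lem:prob}, \ref{lem:tangent}
and~\ref{lem:basis} in this order, we obtain
\begin{align*}
\V(\est_\star)&\le\big(1+C\sqrt{N/k}\big)\,\E\,\Phi_N(\mu)\\
&\le\big(1+C\sqrt{N/k}\big)\,\Phi_N(\lambda)\,\frac{\E(\sum_am_a\mu_a)^2}{\alpha^2}
\le\big(1+C\sqrt{N/k}\big)^3\Phi_N(\lambda).
\end{align*}
As $k\ge K/3$ and $N/k\le1/2$, Theorem~\ref{thm:main} follows.\qed

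\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:phi} with $j=\lfloor N/2\rfloor$ give
$\V(\est_\star)\le CT_j^2/N$. Apply Markov's inequality to $\|\est_\star-\fim\|_F^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entry}}

\begin{proof}
Condition on the basis and let $R=A^\T PA$, so that $0\preceq R\preceq\fim$. Then
$\est_\circ$ equals $\fim-R$ plus the sample second moment of $N$ draws from
$\mathcal N(0,R)$. It is therefore unbiased, and
\[
\var(\tr(H\est_\circ))=\frac2N\E\tr(HRHR)\le\frac2N\tr(H\fim H\fim),\qquad
\V(\est_\circ)\le\frac2N\E(\tr R)^2 .
\]
If $r\le N$, then $R=0$ almost surely. Otherwise the weights of $\lambda$ satisfy
$m_a\ge1/2$ for $a>2N$, so $\tr R=\sum_{a>2N}\mu_a\le2\sum_am_a\mu_a$.
Lemma~\ref{lem:basis} gives $\V(\est_\circ)\le C\alpha^2/N$. As in the proof of
Lemma~\ref{lem:tangent}, $\Phi_N(\lambda)=\alpha^2/\sum_am_a(1-m_a)\ge\alpha^2/N$.
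\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:orbit}}

Let $A=A_0O$ with $O$ Haar distributed. Let $\mathcal H_t$ consist of the random seed and
the first $t$ queries and answers. Let $E_t\subseteq\R^d$ be the span of the forward queries
and the backward answers among them, and let $P_t$ be the projector onto $E_t$. Let
$\mathcal G_t$ be the group of orthogonal matrices that fix $E_t$ pointwise. We drop the
index $t$ at the time when the estimator stops, which is almost surely finite.

\begin{lemma}\label{lem:inv}
Let $Z=f(\fim)$ for a fixed real function $f$ applied to the eigenvalues. Then
$\E[Z\mid\mathcal H_t](I-P_t)=z_t(I-P_t)$ for an $\mathcal H_t$-measurable scalar $z_t$.
The same holds at the stopping time.
\end{lemma}

\begin{proof}
We show by induction that, given $\mathcal H_t$, the law of $A$ is invariant under
$A\mapsto AR$ for $R\in\mathcal G_t$. This holds for $t=0$. If the next pass is a forward
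pass with query $v$, then $ARv=Av$ for all $R\in\mathcal G_{t+1}$. Conditioning on the answer
thus preserves invariance under $\mathcal G_{t+1}$.

Suppose the next pass is a backward pass with query $u$. Given $\mathcal H_t$, we may write
$A=A'R$, where $A'$ has the law of $A$ and $R$ is independent and Haar distributed on
$\mathcal G_t$. The answer is $g=R^\T A'^\T u$, and $\mathcal G_{t+1}$ is its stabilizer in
$\mathcal G_t$. Given $A'$ and $g$, the matrix $R$ is uniform on a coset
$R_0\mathcal G_{t+1}$. This completes the induction.

Replacing $A$ by $AR$ replaces $Z$ by $R^\T ZR$. So the symmetric matrix
$\E[Z\mid\mathcal H_t]$ commutes with $\mathcal G_t$, which acts as the full orthogonal
group on $E_t^\perp$ and trivially on $E_t$. It therefore acts as a scalar on $E_t^\perp$.
The event of stopping at time $t$ is determined by $\mathcal H_t$, which gives the last
claim.
\end{proof}

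Let $\Pi$ be the projector onto the range of $\fim$, and put $s_t=\tr(\Pi P_t)$ and
$s_t'=\tr((I-\Pi)P_t)$.

\begin{lemma}\label{lem:count}
$\E s'\le K$ and $\E s\le N+4\rho K$.
\end{lemma}

\begin{proof}
Backward answers lie in the range of $\Pi$. After $j$ forward passes, the contraction
$(I-\Pi)P_t$ thus has rank at most $j$, and $s_t'=\|(I-\Pi)P_t\|_F^2\le j$. This proves the
first claim.

The sequence $s_t$ is non-decreasing and bounded by $r$, and a backward pass raises it by at
most $1$. Consider a forward pass that is preceded by $j\le d/2$ forward passes and adds a
unit vector $v\perp E_t$ to the span. It raises $s_t$ by $v^\T\Pi v$. By
Lemma~\ref{lem:inv},
\[
\E[v^\T\Pi v\mid\mathcal H_t]
=\E\Big[\frac{r-s_t}{(r-s_t)+(d-r-s_t')}\,\Big|\,\mathcal H_t\Big]
\le\E\Big[\frac{r}{d-s'_t}\,\Big|\,\mathcal H_t\Big]\le2\rho .
\]
Here the first denominator is $\dim E_t^\perp$, and we used $d-r-s_t'\ge0$. Such passes
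contribute at most $2\rho K$ in expectation. The remaining forward passes occur with
probability at most $2K/d$, by Markov's inequality, and together add at most $r$. They
contribute at most another $2\rho K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
We may assume that $\nu<r$ and that the average variance $\bar\V$ is finite. Let $\tau$ be
the threshold of $\lambda$ for $\nu$, and let $\beta=\tau r/(d-r)$. Let $Z$ have the
eigenvectors of $\fim$, with eigenvalues $\max(\lambda_a,\tau)$ on the range of $\fim$ and
$-\beta$ on its kernel. Since $\E[\est\mid A]=\fim$,
\begin{equation}\label{eq:shift}
\E\|\est-Z\|_F^2=\bar\V+\E\|Z-\fim\|_F^2
=\bar\V+\sum_{a\le r}(\tau-\lambda_a)_+^2+(d-r)\beta^2 .
\end{equation}
The output is a function of $\mathcal H$. With $z$ from Lemma~\ref{lem:inv}, we get
\[
\E\|\est-Z\|_F^2\ge\E\big\|Z-\E[Z\mid\mathcal H]\big\|_F^2
\ge\E\|(Z-zI)(I-P)\|_F^2 .
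\]
Expanding in the eigenbasis of $Z$,
\begin{align*}
\|(Z-zI)(I-P)\|_F^2&\ge(r-s)(\tau-z)_+^2+(d-r-s')(z+\beta)^2\\
&\ge\min\Big\{1-\frac sr,\,1-\frac{s'}{d-r}\Big\}
\Big[r(\tau-z)_+^2+(d-r)(z+\beta)^2\Big].
\end{align*}
The bracket is convex in $z$, and by the choice of $\beta$ its derivative vanishes at $0$.
It is therefore at least $r\tau^2+(d-r)\beta^2=r\tau^2/(1-\rho)$. The minimum in front of it
is nonnegative and at least $1-s/r-s'/(d-r)$. Together with \eqref{eq:shift}, this gives
\[
\bar\V\ge r\tau^2-\sum_{a\le r}(\tau-\lambda_a)_+^2
-\frac{\tau^2}{1-\rho}\Big(\E s+\frac{\rho}{1-\rho}\,\E s'\Big).
\]
By Lemma~\ref{lem:count}, the last term subtracted is at most $\nu\tau^2$. Now
\eqref{eq:closed}, applied to $(\lambda_1,\dots,\lambda_r)$, gives
$\bar\V\ge\Phi_\nu(\lambda)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}

\begin{proof}
By \eqref{eq:phi}, $\Phi_\nu(\lambda)$ is finite and convex in $\nu>0$, hence continuous. In
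Theorem~\ref{thm:orbit}, $\nu\to N$ as $d\to\infty$. With Theorem~\ref{thm:main}, this proves
(i).

For (ii), apply Theorem~\ref{thm:orbit} with $N=K=Q$ and $\rho\le1/2$. It gives the lower
bound $\Phi_{14Q}(\lambda)$. Let $C$ be the constant of Theorem~\ref{thm:main}, and run
$\est_\star$ with $N'=\lceil14(1+C)Q\rceil$ backward and $4N'+32$ forward passes. By
Lemma~\ref{lem:phi}, its variance is at most
$(1+C)\Phi_{N'}(\lambda)\le\Phi_{14Q}(\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

By padding with zero rows, we may take $n=N+1$. We draw $A$ at random and bound the average
error, so we may fix the seed of the estimator. By orthogonalizing queries and adding extra
ones, we may assume that it uses its whole budget and that the queries of each kind are
orthonormal. Let $U\in\R^{n\times N}$ collect the backward queries, let
$V=(v_1,\dots,v_K)$ collect the forward queries, and let $z$ be a unit vector orthogonal to
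the columns of $U$.

We use a standard property of adaptive linear measurements. Suppose that the coordinates of
a nondegenerate Gaussian vector are read one by one along orthonormal directions, each
chosen as a function of the earlier readings. Then the density of the readings at a given
value, and the conditional law of the vector, are the same as if the corresponding
directions had been fixed in advance. This follows by induction from the chain rule. A pass
is a group of such readings. For example, a new backward query $u$ reads the coordinates
along $uw^\T$, where $w$ runs over an orthonormal basis of the complement of the earlier
forward queries.

\begin{proof}[Proof of (i)]
By padding with zero columns, we may take $d=N$, and we may take $K=N-1$. Let $A$ be standard
Gaussian. It has rank $N$, so $\Phi_N(\lambda)=0$. Let $w$ be a unit vector orthogonal to
the columns of $V$. Given the transcript, $U^\T Aw$ is known and $z^\T Aw$ is standard
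normal. Hence $w^\T\fim w=\|U^\T Aw\|_2^2+(z^\T Aw)^2$ has conditional variance $2$, and the
average error is at least $2$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $D=\kappa K$, where $\kappa\ge18$ is an absolute integer constant chosen below, and put
$\delta=\sqrt{n/D}$. Since $K\ge n$, we have $D\ge2n+16$ and $\delta\le\kappa^{-1/2}$. We
take $c\le1$, so that $n\ge3$. With independent standard Gaussian matrices
$H\in\R^{n\times D}$ and $G\in\R^{n\times d}$, set
\[
\Psi=HH^\T/D,\qquad\Sigma=\Psi^{-1},\qquad X=\Sigma^{1/2}G,\qquad A=X/\sqrt d .
\]
Let $\psi=z^\T\Psi z$ and $e=\Psi^{1/2}z/\sqrt\psi$. The unit vector $e$ is orthogonal to the
columns of $\Sigma^{1/2}U$. The estimator has to leave the direction $z$ unqueried. We show
that it cannot make $\psi$ much larger than $1$, whereas the benchmark profits from the
eigenvalues of $\Psi$ that exceed $1$ by order $\delta$.

\medskip\noindent\emph{Step 1: the error in terms of $\psi$.}
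Given $\Psi$ and the transcript, the unread part of $G$ is $eg^\T$ with
$g\sim\mathcal N(0,I-VV^\T)$. So $X=X_0+\psi^{-1/2}zg^\T$ with $X_0$ known. The matrix
$X^\T X$ is the sum of a constant, a term linear in $g$, and $\psi^{-1}gg^\T$. The last two
are uncorrelated, and $\E\|gg^\T-\E gg^\T\|_F^2=(d-K)(d-K+1)$. The error is at least the
conditional variance of $\fim=X^\T X/d$. By Jensen's inequality,
\begin{equation}\label{eq:risk}
\E\|\est-\fim\|_F^2\ge(1-K/d)^2\,\E\psi^{-2}\ge(1-K/d)^2(\E\psi)^{-2}.
\end{equation}

\medskip\noindent\emph{Step 2: the mean of $\psi$.}
Fix a value of the transcript. This fixes $U$, $V$ and $z$, and the readings amount to
$U^\T X$ and $z^\T XV$. Parametrize $\Psi$ by
\[
\psi,\qquad b=-U^\T\Psi z/\psi,\qquad
(U^\T\Sigma U)^{-1}=U^\T\Psi U-\psi\,bb^\T .
\]
For a fixed basis $(U,z)$, the prior has $D\psi\sim\chi^2_D$ and
$b\mid\psi\sim\mathcal N(0,I_N/(D\psi))$, and the third parameter is independent of
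$(\psi,b)$. To see this, split the rows of $U^\T H$ into their components along $z^\T H$ and
orthogonal to it.

For $x\sim\mathcal N(0,\Sigma)$, the law of $z^\T x$ given $U^\T x$ is
$\mathcal N(b^\T U^\T x,1/\psi)$. The likelihood is thus a function of $U^\T\Sigma U$ times
$\psi^{K/2}\exp(-\psi\|(z-Ub)^\T XV\|_2^2/2)$. Given the transcript and $b$, the density of
$\psi$ is therefore proportional to
\[
\psi^{(D+N+K)/2-1}\exp\Big(-\frac\psi2\big[D+D\|b\|_2^2+\|(z-Ub)^\T XV\|_2^2\big]\Big).
\]
So $\psi$ times the bracket has the law $\chi^2_{D+N+K}$. Since $z-Ub=\Psi z/\psi$, we have
$\psi\|(z-Ub)^\T XV\|_2^2=\|e^\T GV\|_2^2$. Taking expectations and dropping the term in
$\|b\|_2^2$ gives
\begin{equation}\label{eq:post}
D\,\E\psi\le D+N+K-\E\|e^\T GV\|_2^2 .
\end{equation}

Now condition on $\Psi$ instead. Let $Q_i$ be the projector onto the span of the vectors
$\Sigma^{1/2}u$, where $u$ runs over the backward queries made before $v_i$. Given the past,
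$(I-Q_i)Gv_i\sim\mathcal N(0,I-Q_i)$. Take independent standard normal vectors $\xi_i$ and
put $\gamma_i=(I-Q_i)Gv_i+Q_i\xi_i$. Each $\gamma_i$ is standard normal given the past,
including the earlier $\gamma$'s. Hence $\Gamma=(\gamma_1,\dots,\gamma_K)$ is an $n\times K$
standard Gaussian matrix. As $Q_ie=0$ for all $i$, we have $e^\T GV=e^\T\Gamma$. Whatever the
dependence of $e$ on $\Gamma$,
\[
\E\|e^\T GV\|_2^2\ge\E s_{\min}(\Gamma)^2\ge(\sqrt K-\sqrt n)^2 .
\]
By \eqref{eq:post}, $\E\psi\le1+2\sqrt{nK}/D=1+2\delta/\sqrt\kappa$. By \eqref{eq:risk},
\begin{equation}\label{eq:num}
\E\|\est-\fim\|_F^2\ge(1-K/d)^2\big(1-4\delta/\sqrt\kappa\big).
\end{equation}

\medskip\noindent\emph{Step 3: the mean of the benchmark.}
Let $\psi_1\le\dots\le\psi_n$ be the eigenvalues of $\Psi$, with eigenvectors $e_a$, and let
$\sigma_a=1/\psi_a$. Given $\Psi$, each $e_a^\T AA^\T e_a/\sigma_a$ has the law $\chi^2_d/d$.
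By Lemma~\ref{lem:tangent} and \eqref{eq:fan}, $\Phi_N(\lambda)/\Phi_N(\sigma)$ is at most
the square of a convex combination of these variables, with coefficients determined by
$\Psi$. Hence
\[
\E\,\Phi_N(\lambda)\le(1+2/d)\,\E\,\Phi_N(\sigma).
\]
Put $\bar\psi=\frac1n\sum_a\psi_a$, $\omega=\frac1n\sum_a(\psi_a-\bar\psi)^2$ and
$\Lambda=\|\Psi-I\|_\op$, and define
\[
q_a=\frac1n\Big(1+\frac{\psi_a-\bar\psi}{2\Lambda}\Big).
\]
Then $0\le q_a\le2/n$ and $\sum_aq_a=1$, so $p_a=1-q_a$ is feasible in \eqref{eq:phi} for
$\nu=N$. We also have $\sum_aq_a(\psi_a-1)=\bar\psi-1+\omega/(2\Lambda)$. The identity
$x^{-2}=1-2(x-1)+(x-1)^2(2x^{-1}+x^{-2})$ now gives
\[
\Big(1-\frac2n\Big)\Phi_N(\sigma)\le\sum_aq_a\psi_a^{-2}
\le1-2(\bar\psi-1)-\frac\omega\Lambda
+\Lambda^2\big(2\|\Sigma\|_\op+\|\Sigma\|_\op^2\big).
\]
Here $\E\bar\psi=1$, and the last term has mean at most $C_1\delta^2$ by
Lemma~\ref{lem:gauss}. Next,
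$\E\omega\ge\frac1n\sum_{a\ne a'}\E\Psi_{aa'}^2=(n-1)/D\ge\delta^2/2$, and
$\omega\le\Lambda^2$. By Cauchy--Schwarz and Lemma~\ref{lem:gauss},
\[
\E\frac\omega\Lambda\ge\frac{(\E\omega)^2}{\E(\omega\Lambda)}
\ge\frac{\delta^4}{4\,\E\Lambda^3}\ge c_1\delta .
\]
The constants $C_1$ and $0<c_1\le1$ do not depend on $\kappa$. We conclude that
\begin{equation}\label{eq:den}
\E\,\Phi_N(\lambda)\le\frac{1+2/d}{1-2/n}\,\big(1-c_1\delta+C_1\delta^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
Fix $\kappa$ so large that $C_1/\sqrt\kappa\le c_1/2$ and $4/\sqrt\kappa\le c_1/4$. Each of
$K/d$, $1/d$ and $1/n$ is at most $1/N$. For small $c$, the assumption $N<K\le cN^3$ forces
$N>6$. By \eqref{eq:num} and \eqref{eq:den},
\[
\frac{\E\|\est-\fim\|_F^2}{\E\,\Phi_N(\lambda)}
\ge\Big(1-\frac6N\Big)\frac{1-c_1\delta/4}{1-c_1\delta/2}
\ge1+\frac{c_1}{4\sqrt\kappa}\sqrt{\frac NK}-\frac{12}N .
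\]
Since $K\le cN^3$, we have $1/N\le\sqrt c\,\sqrt{N/K}$. If $c$ is so small that
$c+12\sqrt c\le c_1/(4\sqrt\kappa)$, the ratio is at least $1+c\sqrt{N/K}$. Almost surely
$A$ has rank $N+1$, so $\Phi_N(\lambda)>0$. Hence some such $A$ satisfies the claimed
inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}

\begin{proof}
Take the input $x=0$, so that the output is $h_2=W\tanh(b)+b'$, where $b\in\R^d$ and
$b'\in\R^n$ are the biases. Set $b=0$, $b'=0$ and $W=A/\sqrt\epsilon$. Let
$y\sim\mathcal N(\epsilon h_2,\epsilon I)$. This is an exponential family with $t(y)=y$,
natural parameter $h_2$ and $\fim(h_2)=\epsilon I$.

The Jacobian of $h_2$ is $(W,I)$ with respect to $(b,b')$, and zero with respect to all
weights. Up to zero columns, the factor in \eqref{eq:gram} is thus $(A,\sqrt\epsilon\,I)$.
This gives (i) and the first two claims of (ii). The Hessian of the log-likelihood is
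$\sum_a(y_a-\E y_a)\,\partial^2h_2^a/\partial\theta\,\partial\theta^\T$ minus the FIM. Since
$\tanh''(0)=0$, the second derivatives of $h_2$ do not depend on $W$. A Hessian--vector
product therefore involves $A$ only through one product with the FIM.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amari(1998)]{amari}
S.~Amari. Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem[Bakong et~al.(2026)]{bakong}
K.~Bakong, L.~Massouli\'e, E.~Oyallon, and K.~Scaman. Unbiased approximate vector-Jacobian
products for efficient backpropagation. arXiv:2602.14701, 2026.

\bibitem[Barnes et~al.(2025)]{barnes}
L.~P. Barnes, S.~Cameron, and B.~Howard. On unbiased low-rank approximation with minimum
distortion. arXiv:2505.09647, 2025.

\bibitem[Baston and Nakatsukasa(2022)]{baston}
R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and
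an improved algorithm. arXiv:2201.10684, 2022.

\bibitem[Benzing et~al.(2019)]{benzing}
F.~Benzing, M.~M. Gauy, A.~Mujika, A.~Martinsson, and A.~Steger. Optimal Kronecker-sum
approximation of real time recurrent learning. In \emph{International Conference on Machine
Learning}, pages 604--613, 2019.

\bibitem[Braverman et~al.(2020)]{braverman}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear
regression. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Chen et~al.(2026)]{hutchsharp}
T.~Chen, D.~Halikias, C.~Musco, and D.~Persson. Hutch\#: Optimal non-adaptive Frobenius
norm estimation. arXiv:2609.28472, 2026.

\bibitem[Chen and Dongarra(2005)]{dongarra}
Z.~Chen and J.~J. Dongarra. Condition numbers of Gaussian random matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 27(3):603--620, 2005.

\bibitem[Cohen et~al.(2015)]{cohen}
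M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for
$k$-means clustering and low rank approximation. In \emph{Symposium on Theory of
Computing}, 2015.

\bibitem[Davidson and Szarek(2001)]{davidson}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. Elsevier,
2001.

\bibitem[Derezi\'nski et~al.(2026)]{derezinski}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$.
arXiv:2602.04842, 2026.

\bibitem[Deville and Till\'e(1998)]{deville}
J.-C. Deville and Y.~Till\'e. Unequal probability sampling without replacement through a
splitting method. \emph{Biometrika}, 85(1):89--101, 1998.

\bibitem[Drineas et~al.(2006)]{drineas}
P.~Drineas, R.~Kannan, and M.~W. Mahoney. Fast Monte Carlo algorithms for matrices I:
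Approximating matrix multiplication. \emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[Epperly et~al.(2024)]{xtrace}
E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. XTrace: Making the most of every sample in
stochastic trace estimation. \emph{SIAM Journal on Matrix Analysis and Applications},
45(1):1--23, 2024.

\bibitem[Fearnhead and Clifford(2003)]{fearnhead}
P.~Fearnhead and P.~Clifford. On-line inference for hidden Markov models via particle
filters. \emph{Journal of the Royal Statistical Society B}, 65(4):887--899, 2003.

\bibitem[Guo and Spall(2019)]{spall}
S.~Guo and J.~C. Spall. Relative accuracy of two methods for approximating observed Fisher
information. In \emph{Data-Driven Modeling, Filtering and Control}, pages 189--211. IET
Press, 2019.

\bibitem[Halikias et~al.(2026)]{transposefree}
D.~Halikias, M.~E. Hochstenbach, and A.~Townsend. Transpose-free linear algebra.
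arXiv:2606.01335, 2026.

\bibitem[Halko et~al.(2011)]{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness:
Probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem[Janson(1997)]{janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Karakida et~al.(2019)]{karakida}
R.~Karakida, S.~Akaho, and S.~Amari. Universal statistics of Fisher information in deep
neural networks: Mean field approach. In \emph{International Conference on Artificial
Intelligence and Statistics}, pages 1032--1041, 2019.

\bibitem[Meyer et~al.(2021)]{hutchpp}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff. Hutch++: Optimal stochastic trace
estimation. In \emph{Symposium on Simplicity in Algorithms}, 2021.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via
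finite sample deformed Wigner law. In \emph{Symposium on Theory of Computing}, 2018.

\bibitem[Soen and Sun(2021)]{varfim}
A.~Soen and K.~Sun. On the variance of the Fisher information for deep learning. In
\emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2107.04205.

\bibitem[Soen and Sun(2024)]{vardiag}
A.~Soen and K.~Sun. Trade-offs of diagonal Fisher information matrix estimators. In
\emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.05379.

\bibitem[Sun(2025)]{sun}
K.~Sun. Deterministic bounds and random estimates of metric tensors on neuromanifolds.
arXiv:2505.13614, 2025.

\bibitem[Wang et~al.(2018)]{atomo}
H.~Wang, S.~Sievert, S.~Liu, Z.~Charles, D.~Papailiopoulos, and S.~Wright. ATOMO:
Communication-efficient learning via atomic sparsification. In \emph{Advances in Neural
Information Processing Systems}, 2018.

\end{thebibliography}
\end{document}
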